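# How robust is minimizer extraction in polynomial optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizers of polynomial optimization problems can be read off from flat Hankel matrices by the Gelfand–Naimark–Segal (GNS) construction. Klep, Povh and Volčič showed that this survives small deviations from flatness. We strengthen their results for relaxations that include the constraints $1-x_j^2\succeq0$, measuring non-flatness by a computable relative defect $\eta$. We assume neither invertibility nor the existence of a nearby flat matrix. In eigenvalue optimization the constraint violation is linear in $\eta$, with a constant that depends only on the constraint. In commutative optimization we extract a point whose constraint violation and objective excess are $O(\eta^{2/3})$, uniformly in the relaxation order. The exponent $2/3$ is optimal for two or more variables. In tracial optimization, with violation measured in normalized trace norm, the error is $O((\eta d^2)^{1/5})$ at order $d$. Here a dependence on $d$ is unavoidable, because Connes' embedding conjecture is false.

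## 1. Introduction

Polynomial optimization (POP) is usually approached through Lasserre's hierarchy of semidefinite relaxations [Las01], which has analogs for noncommutative (nc) polynomials [PNA10, BKP16]. Given symmetric polynomials $f,s_1,\dots,s_r$ in $g$ variables, we consider the eigenvalue, commutative and tracial problems

$$\inf\{v^\intercal f(A)v:\ s_i(A)\succeq0,\ \|v\|=1\},\qquad \inf\{f(\alpha):\ s_i(\alpha)\ge0\},\qquad \inf\{\operatorname{tr}f(A):\ s_i(A)\succeq0\}.$$

Here $A$ is a tuple of symmetric matrices, $\alpha\in\mathbb R^g$, and $\operatorname{tr}$ is the normalized trace.

A feasible point of the relaxation of order $d+\delta$ is a linear functional $\varphi$ with a positive semidefinite (psd) Hankel matrix $K$ and psd localizing matrices $K^\Uparrow_{s_i}$. Let $H$ be the block of $K$ of order $d$. If $K$ is *flat*, that is, $\operatorname{rk}K=\operatorname{rk}H$, then the GNS construction turns an optimal $\varphi$ into a minimizer [CF96, HL05, PNA10, BK12]. Computed solutions, however, are flat only approximately.

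This situation was analyzed by Klep, Povh and Volčič [KPV18]. Their main results bound the constraint violation of the GNS tuple $X$ by

$$\lambda_{\min}(s(X))\ \ge\ \frac{\lambda_{\min}(K_s^\Uparrow)}{\|H\|}-M(c)\,\frac{\|K-K'\|}{\sigma_{\min}(H)}.\tag{1.1}$$

In [KPV18, Theorem 4.1], $K'$ is a flat Hankel extension of $H$, which is assumed to exist. In [KPV18, Theorem 4.6], $H$ is invertible and $K'=K^\flat$ is the canonical flat, possibly non-Hankel, modification of $K$. In both, $M$ is a polynomial of degree $\deg s-1$, and $c$ contains a further factor $1/\sigma_{\min}(H)$. Their commutative result [KPV18, Corollary 5.8] assumes a nearby flat Hankel matrix and has Hölder exponent $4^{1-g}$. Their tracial result [KPV18, Proposition 5.1] assumes in addition that the GNS operators generate a full matrix algebra.

Other work on non-flat data goes in different directions. López Quijorna [LQ21] treats the case where the commutative GNS operators commute exactly. The estimates in [BM23, Sch25, BGH+26] are governed by the relaxation order rather than by flatness. The almost commuting matrix theorems used in [KPV18] have been improved [KS16, BK26], but approximation by commuting matrices loses a square root in general, already for pairs. We avoid such approximation and obtain a better exponent.

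### 1.1. Contributions

We work with a *flatness defect* $\eta$ (Subsection 2.2) that satisfies
$$\eta\le\|K-K^\flat\|/\sigma_{\min}(H).$$
Except where stated otherwise, the constraints $1-x_j^2\succeq0$ are part of the relaxation. For a bounded feasible set this is achieved by rescaling and adding redundant constraints. The conditioning of $H$ then enters our bounds only through $\eta$.

(i) Theorem 3.1 shows that the violation of $s=\sum_ws_ww$ by $X$ is at most $\eta\sum_w|s_w|\binom{|w|}2$. This replaces $M(c)$ in both versions of (1.1) by a constant depending only on $s$, and $H$ may be singular. The weights $\binom{|w|}{2}$ are optimal at every order (Example 3.2). The theorem also has a version without the constraints $1-x_j^2\succeq0$.

(ii) In the commutative case, for each $h\ge\sqrt{g\eta}$, Theorem 4.2 extracts a point with violation $O(h^2)$ and objective value at most $\varphi(f)+O(h^2+\eta/h)$. The constants are explicit and depend only on $g$ and the polynomials. In particular both errors can be made $O(\eta^{2/3})$. Corollary 4.4 is the corresponding robust flat extension theorem. Theorem 4.5 shows that for $g\ge2$ the exponent $2/3$, and the trade-off between the two errors, are optimal.

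(iii) In the tracial case, Theorem 5.1 extracts a convex combination of matrix traces. Its moment error and trace-norm violation are $O((\eta\log^2(en))^{1/5})$, where $n=\operatorname{rk}H\le(g+1)^d$. Thus $\eta=o(d^{-2})$ forces the errors to zero. Theorem 5.3 shows that $\eta=O(d^{-1})$ does not, for a suitable fixed $g$.

As in (1.1), the results concern all feasible points of a relaxation. The matrices in our lower bounds are feasible; we do not claim that they are optimal solutions.

## 2. Preliminaries

This section fixes the notation, introduces the flatness defect, and records two facts about compressions.

### 2.1. Hankel matrices and the GNS construction

Let $\mathcal P_k$ be the space of real nc polynomials of degree at most $k$ in symmetric variables $x_1,\dots,x_g$. The involution $p\mapsto p^\intercal$ reverses words, and $\vec p$ is the coefficient vector of $p$. For $f=\sum_wf_ww$ put

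$$N_k(f)=\sum_w|f_w|\binom{|w|}{k}.$$

The operator, Hilbert–Schmidt and trace norms are written $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$. The unnormalized trace is $\operatorname{Tr}$, and $\sigma_{\min}$ is the least nonzero singular value.

Fix $d,\delta\ge1$ and a linear functional $\varphi$ on $\mathcal P_{2(d+\delta)}$ with $\varphi(1)=1$ and $\varphi(p^\intercal)=\varphi(p)$. We always assume that its Hankel matrix $K=(\varphi(u^\intercal v))_{|u|,|v|\le d+\delta}$ is psd. Let $H$ be the block with $|u|,|v|\le d$. The form $\langle[p],[q]\rangle=\varphi(q^\intercal p)$ gives Euclidean spaces

$$\mathcal H=\mathcal P_d/\ker H\ \subseteq\ \mathcal K=\mathcal P_{d+\delta}/\ker K .$$

Let $P$ be the orthogonal projection onto $\mathcal H$. The GNS operators $X_j[p]=P[x_jp]$ on $\mathcal H$ are well defined and symmetric, because $\langle[x_jp],[q]\rangle=\langle[p],[x_jq]\rangle$.

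For $s\in\mathcal P_{2\delta}$ the localizing matrix is $K_s^\Uparrow=(\varphi(u^\intercal sv))_{|u|,|v|\le d}$. Define an operator $T_s$ on $\mathcal H$ by

$$\langle T_s[p],[q]\rangle=\varphi(q^\intercal sp),\qquad \vec p,\vec q\in(\ker H)^\perp .$$

For such $p$ we have $\sigma_{\min}(H)\|\vec p\|^2\le\|[p]\|^2\le\|H\|\|\vec p\|^2$. Hence, for symmetric $s$,

$$K_s^\Uparrow\succeq0\quad\Longrightarrow\quad\lambda_{\min}(T_s)\ge\lambda_{\min}(K^\Uparrow_s)/\|H\|\ge0.\tag{2.1}$$

We call $K$ **contractive** if $\varphi(p^\intercal(1-x_j^2)p)\ge0$ for all $j$ and all $p\in\mathcal P_{d+\delta-1}$. This is exactly what the constraints $1-x_j^2\succeq0$ impose on the relaxation.

### 2.2. The flatness defect

For $|w|\le\delta$ define $R_w:\mathcal H\to\mathcal K$ by $R_w[p]=(I-P)[wp]$, where $\vec p\in(\ker H)^\perp$. The **flatness defect** of $K$ is

$$\eta=\max_j\|R_{x_j}\|^2 .$$

It is computed by $g$ eigenvalue problems. If $K$ is contractive, then $[x_jp]$ depends only on $[p]$. In that case $\eta\le1$, and $\eta$ is the least number with

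$$\operatorname{dist}([x_jp],\mathcal H)^2\le\eta\,\|[p]\|^2\qquad\text{for all }j\text{ and }p\in\mathcal P_d .$$

The matrix $K^\flat$ of [KPV18] is the Gram matrix of the vectors $P[w]$, $|w|\le d+\delta$. Put $\varepsilon^\flat=\|K-K^\flat\|/\sigma_{\min}(H)$. The next lemma compares $\eta$ with the two quantities occurring in (1.1).

**Lemma 2.1.**

1. *We have $\|R_w\|^2\le\varepsilon^\flat$ for $|w|\le\delta$. In particular $\eta\le\varepsilon^\flat$.*
2. *If $K$ is contractive and $K'$ is a flat psd Hankel extension of $H$ of order $d+\delta$, then $\eta\le5\|K-K'\|/\sigma_{\min}(H)$.*

*Proof.* (1) The matrix $K-K^\flat$ is the Gram matrix of the vectors $(I-P)[u]$, and $\|\overrightarrow{wp}\|=\|\vec p\|$.

(2) Let $\varepsilon=\|K-K'\|/\sigma_{\min}(H)$. Since $\eta\le1$, we may assume $\varepsilon\le1/5$. Take $\vec p\in(\ker H)^\perp$ with $\|[p]\|=1$. By flatness there is $\vec q\in(\ker H)^\perp$ such that $v=\overrightarrow{x_jp}-\vec q$ lies in $\ker K'$. Then
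$$\|[q]\|^2=\langle K'\overrightarrow{x_jp},\vec q\rangle\le\langle[x_jp],[q]\rangle+\varepsilon\|[q]\|\le(1+\varepsilon)\|[q]\|.$$
Therefore $\|[x_jp-q]\|^2=\langle(K-K')v,v\rangle\le\varepsilon(2+\varepsilon)^2\le5\varepsilon$. ∎

### 2.3. Compressions

The first lemma is a case of Krein's extension theorem [Kre47].

**Lemma 2.2.** *If $K$ is contractive, there are symmetric contractions $Z_j$ on $\mathcal K$ with $Z_j[p]=[x_jp]$ for all $p\in\mathcal P_{d+\delta-1}$.*

*Proof.* Let $\mathcal K_0$ be the image of $\mathcal P_{d+\delta-1}$ in $\mathcal K$. Multiplication by $x_j$ is a contraction $\binom AB:\mathcal K_0\to\mathcal K_0\oplus\mathcal K_0^\perp$ with $A$ symmetric. Hence $B=CD$, where $D=(I-A^2)^{1/2}$ and $\|C\|\le1$. Set
$$Z_j=\begin{pmatrix}I&0\\0&C\end{pmatrix}\begin{pmatrix}A&D\\D&-A\end{pmatrix}\begin{pmatrix}I&0\\0&C^\intercal\end{pmatrix}.$$
The middle factor is orthogonal. ∎

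The second lemma says that the error of a compression is quadratic in the off-diagonal blocks. For one operator this is familiar from Szegő-type theorems [LS96].

**Lemma 2.3.** *Let $Z_1,\dots,Z_g$ be symmetric contractions and $Q$ an orthogonal projection. Put $A_j=QZ_jQ$, acting on $\operatorname{im}Q$, and $E_j=(I-Q)Z_jQ$. For every nc polynomial $f$,*
$$\|Qf(Z)Q-f(A)\|\le N_2(f)\max_j\|E_j\|^2,\qquad \|Qf(Z)Q-f(A)\|_1\le N_2(f)\max_j\|E_j\|_{\rm HS}^2 .$$

*Proof.* Let $w=x_{j_1}\cdots x_{j_k}$. Insert $Q+(I-Q)$ between consecutive factors of $w(Z)$, and group the terms by the first and the last occurrence of $I-Q$. This gives
$$Qw(Z)Q-w(A)=\sum_{a<b}A_{j_1}\cdots A_{j_{a-1}}\,E_{j_a}^\intercal\,Z_{j_{a+1}}\cdots Z_{j_{b-1}}\,E_{j_b}\,A_{j_{b+1}}\cdots A_{j_k}.$$
There are $\binom k2$ terms, and both estimates follow. ∎

## 3. Robustness of the GNS construction with constraints

This section contains the strengthening of (1.1) and an example showing that its constant is optimal.

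**Theorem 3.1.** *Let $s\in\mathcal P_{2\delta}$.*

1. *If $K$ is contractive, then for all $f\in\mathcal P_{2(d+\delta)}$,*
$$\|T_s-s(X)\|\le N_2(s)\,\eta,\qquad|\varphi(f)-\langle f(X)[1],[1]\rangle|\le N_2(f)\,\eta .$$
*In particular, if $s$ is symmetric and $K_s^\Uparrow\succeq0$, then*
$$\lambda_{\min}(s(X))\ge\frac{\lambda_{\min}(K_s^\Uparrow)}{\|H\|}-N_2(s)\,\eta .$$
2. *For arbitrary psd $K$, put $\rho=\max\{1,\sqrt{\varepsilon^\flat},\|X_1\|,\dots,\|X_g\|\}$. Then*
$$\|T_s-s(X)\|\le\varepsilon^\flat\sum_w|s_w|\binom{|w|}2\rho^{|w|-2}.$$

*Proof.* (1) Take $Z$ from Lemma 2.2. Then $w(Z)[p]=[wp]$ whenever $|w|+\deg p\le d+\delta$. Splitting each word into two halves, we obtain $T_s=Ps(Z)P$ and $\varphi(f)=\langle f(Z)[1],[1]\rangle$. Moreover $X_j=PZ_jP$ and $R_{x_j}=(I-P)Z_jP$. Apply Lemma 2.3 and (2.1).

(2) For $|u|,|v|\le\delta$, decomposing $[vp]$ and $[u^\intercal q]$ along $\mathcal H\oplus\mathcal H^\perp$ gives $T_{uv}=T_uT_v+R_{u^\intercal}^\intercal R_v$. So $\|T_{uv}-T_uT_v\|\le\varepsilon^\flat$ by Lemma 2.1.

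Let $e_k=\max_{|w|=k}\|T_w-w(X)\|$. Then $e_0=e_1=0$, and $e_k\le\rho e_{k-1}+\varepsilon^\flat$ for $2\le k\le\delta$. Hence $e_k\le(k-1)\rho^{k-2}\varepsilon^\flat$ for $1\le k\le\delta$. For $2\le k\le2\delta$ write $k=a+b$ with $1\le a,b\le\delta$. Since $\varepsilon^\flat\le\rho^2$,
$$e_k\le\varepsilon^\flat+e_a\rho^b+e_b\rho^a+e_ae_b\le\big(k-1+(a-1)(b-1)\big)\rho^{k-2}\varepsilon^\flat=ab\,\rho^{k-2}\varepsilon^\flat .$$
Finally, $ab\le\binom k2$. ∎

If $\deg f\le2d+1$, the objective value is reproduced exactly, because $w(X)[1]=[w]$ for $|w|\le d$.

**Example 3.2.** Let $g=1$, let $d$ be arbitrary, and let $2\le k\le2\delta$ and $0<t<1/3$. Let $Z$ be the symmetric tridiagonal matrix on $\mathbb R^{d+2}$ with diagonal $(1-t,\dots,1-t,1-2t,1-2t)$ and off-diagonal $(\zeta,\dots,\zeta,t)$. For small $\zeta>0$ it is a contraction.

Put $\varphi(p)=\langle p(Z)e_0,e_0\rangle$. Then $\mathcal H=\operatorname{span}(e_0,\dots,e_d)$ and $\eta=t^2$. The constraint $s=x^k-\lambda_{\min}(T_{x^k})$ has a psd localizing matrix. As $\zeta\to0$,
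$$\lambda_{\min}(s(X))\to(1-2t)^k-\tfrac12\big((1-t)^k+(1-3t)^k\big)\le-\binom k2(1-2t)^{k-2}\eta .$$
Letting $t\to0$ shows that the weight $\binom k2$ in Theorem 3.1(1) cannot be lowered.

## 4. Commutative setting

We now replace nc polynomials by polynomials in commuting variables $y_1,\dots,y_g$. The definitions of Section 2 and Lemmas 2.1 and 2.2 carry over verbatim.

For a commutative polynomial $f$, let $\hat f$ be a symmetric nc lift, obtained by replacing each monomial by $(w+w^\intercal)/2$ for a word $w$ representing it. Then $N_k(\hat f)=N_k(f)$. For contractive $K$, the proof of Theorem 3.1 gives

$$\|T_s-\hat s(X)\|\le N_2(s)\eta,\qquad|\varphi(f)-\langle\hat f(X)[1],[1]\rangle|\le N_2(f)\eta,\qquad\|[X_i,X_j]\|\le2\eta.\tag{4.1}$$

The last inequality holds because $X_iX_j$ and $X_jX_i$ are both within $\eta$ of $T_{y_iy_j}$.

### 4.1. Extraction by localization

We localize a lowest eigenvector of $\hat f(X)$ by successive Gaussian measurements and then take its mean. Approximate joint measurements of almost commuting matrices appear in [Has09], and approximate common eigenvectors in [CF17]. In terms of $\varphi$, the procedure is a reweighting by a square in the sense of [BKS17]. What we need is simultaneous control of the energy and the variance.

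**Lemma 4.1.** *Let $X_1,\dots,X_g,W$ be symmetric operators on $\mathcal H$ with $\|[X_i,X_j]\|\le2\eta$ and $\|[W,X_j]\|\le\beta$. Let $h>0$ satisfy $h^2\ge g\eta$. Then there is a unit vector $\psi$ such that, with $\alpha_j=\langle X_j\psi,\psi\rangle$,*
$$\langle W\psi,\psi\rangle\le\lambda_{\min}(W)+\frac{g\beta}h,\qquad\sum_j\|(X_j-\alpha_j)\psi\|^2\le8gh^2 .$$

*Proof.* Let $\gamma$ be the square root of the centered normal density of variance $h^2$, so that $\int\gamma'^2=1/(4h^2)$. Define $V_j:L^2(\mathbb R^{j-1};\mathcal H)\to L^2(\mathbb R^j;\mathcal H)$ by
$$(V_j\Phi)(t_1,\dots,t_j)=\gamma(t_j-X_j)\,\Phi(t_1,\dots,t_{j-1}).$$
Diagonalizing $X_j$ shows that $V_j$ is an isometry and that $\|(t_j-X_j)V_j\Phi\|=h\|\Phi\|$.

The Fourier transform of $t\mapsto\gamma(t-X_j)$ is $\hat\gamma(\xi)e^{-i\xi X_j}$. Every operator $B$ on $\mathcal H$ satisfies $\|[B,e^{-i\xi X_j}]\|\le|\xi|\,\|[B,X_j]\|$. By Plancherel's theorem,
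$$\|BV_j-V_jB\|\le\frac{\|[B,X_j]\|}{2h}.\tag{4.2}$$

Let $\psi_0$ be a unit eigenvector for $\lambda=\lambda_{\min}(W)$, and put $\Psi=V_g\cdots V_1\psi_0$. Apply (4.2) with $B=W$ to all $g$ factors. Apply it also with $B=X_j$ to the factors $V_l$, $l>j$, which commute with multiplication by $t_j$. We get
$$\langle(W-\lambda)\Psi,\Psi\rangle\le\frac{g\beta}{2h},\qquad\|(t_j-X_j)\Psi\|\le h+\frac{g\eta}h\le2h .$$

Draw $t\in\mathbb R^g$ with density $\|\Psi(t)\|^2$, and let $\psi_t=\Psi(t)/\|\Psi(t)\|$. The random variable
$$\Xi=\frac{2h}{g\beta}\langle(W-\lambda)\psi_t,\psi_t\rangle+\frac1{4gh^2}\sum_j\|(X_j-t_j)\psi_t\|^2$$
has mean at most $2$. (If $\beta=0$, the first inner product vanishes almost surely, and we omit that term.) Choose $t$ with $\Xi\le2$. Both terms of $\Xi$ are nonnegative, so each is at most $2$. Replacing $t_j$ by $\alpha_j$ can only decrease $\|(X_j-t_j)\psi_t\|$. ∎

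**Theorem 4.2.** *Let $K$ be a contractive commutative Hankel matrix, let $\deg f\le2(d+\delta)$, and let $h>0$ satisfy $h^2\ge g\eta$. There is a point $\alpha\in[-1,1]^g$ such that*
$$f(\alpha)\le\varphi(f)+9gN_2(f)\,h^2+2gN_1(f)\,\frac\eta h$$
*and, simultaneously for all $s$ of degree at most $2\delta$ with $K_s^\Uparrow\succeq0$,*
$$s(\alpha)\ge\frac{\lambda_{\min}(K_s^\Uparrow)}{\|H\|}-9gN_2(s)\,h^2 .$$
*In particular, there is $\alpha\in[-1,1]^g$ such that for all these $s$,*
$$s(\alpha)\ge-9g^2N_2(s)\,\eta^{2/3},\qquad f(\alpha)\le\varphi(f)+\big(9g^2N_2(f)+2\sqrt g\,N_1(f)\big)\eta^{2/3}.\tag{4.3}$$

*Proof.* Let $W=\hat f(X)$. The $X_j$ are contractions, so (4.1) and the Leibniz rule give $\|[W,X_j]\|\le2N_1(f)\eta$. Take $\psi$ and $\alpha$ from Lemma 4.1. Lemma 2.3, with $Q$ the projection onto $\mathbb R\psi$, yields
$$|\langle\hat p(X)\psi,\psi\rangle-p(\alpha)|\le8gh^2N_2(p)$$
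for every polynomial $p$. By (4.1),
$$\lambda_{\min}(W)\le\varphi(f)+N_2(f)\eta,\qquad\hat s(X)\succeq T_s-N_2(s)\eta I .$$
Combining these with (2.1) and $\eta\le gh^2$ proves the first two inequalities.

For (4.3) take $h=\sqrt g\,\eta^{1/3}$, which is allowed since $\eta\le1$. If $\eta=0$, let $h\to0$ and use compactness. ∎

When $K$ solves the relaxation, $\varphi(f)$ is a lower bound on the minimum, so $\alpha$ is an approximate minimizer. The choice $h^2=g\eta$ makes the violation linear in $\eta$, at the price of an objective excess $O(\sqrt\eta)$.

**Remark 4.3.** The proof is a randomized algorithm that needs $g+1$ eigendecompositions. Start with $\psi=\psi_0$. For $j=1,\dots,g$, sample an eigenvalue of $X_j$ from the spectral measure of $\psi$, add normal noise of variance $h^2$ to obtain $t_j$, and replace $\psi$ by the normalization of $\gamma(t_j-X_j)\psi$. By Markov's inequality for $\Xi$, with probability at least $1/2$ the resulting $\alpha$ satisfies the bounds with doubled error terms.

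**Corollary 4.4.** *Let $K$ and $h$ be as in Theorem 4.2. Let $s_1,\dots,s_r$ have degree at most $2\delta$ and psd localizing matrices. There is a finitely atomic probability measure $\mu$ on*
$$\mathcal S_h=\{\alpha\in[-1,1]^g:\ s_i(\alpha)\ge-9gN_2(s_i)h^2\text{ for all }i\}$$
*such that, for all $f$ of degree at most $2(d+\delta)$,*
$$\Big|\varphi(f)-\int f\,d\mu\Big|\le9gN_2(f)h^2+2gN_1(f)\frac\eta h .$$

*Proof.* Denote the right-hand side by $e(f)$, so that $e(f)=\sum_w|f_w|e(w)$. The convex hull of the moment vectors of points of $\mathcal S_h$ is compact. Suppose it misses the box $\prod_w[\varphi(w)-e(w),\varphi(w)+e(w)]$. A separating hyperplane then gives $f$ with $f>\varphi(f)+e(f)$ on $\mathcal S_h$, contradicting Theorem 4.2. ∎

### 4.2. Optimality of the exponent

**Theorem 4.5.** *There are absolute constants $c,C>0$ with the following property. Let $h>0$ and $h^3\le\varepsilon\le ch^2$. For $g=2$ and $d=\delta=1$ there exist a contractive commutative Hankel matrix $K$ with $H$ invertible and $\eta\le C\varepsilon$, and polynomials $s_1,\dots,s_4$ of degree at most two with coefficients in $[-1,1]$ and $K^\Uparrow_{s_i}\succ0$, such that for all $\alpha\in\mathbb R^2$,*
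$$\min_is_i(\alpha)\ge-ch^2\quad\Longrightarrow\quad\alpha_2\ge\varphi(y_2)+c\,\frac\varepsilon h .$$

*Proof.* We start with a three-atomic measure and repair its localizing matrices by a distant atom of small mass. Work first in coordinates $(u,v)$, and put
$$F_1=u(u-1),\quad F_2=u(u+1),\quad F_3=1-u,\quad F_4=1+u .$$
Their product is $-u^2(u^2-1)^2$, so
$$\min_iF_i(u)\le0\qquad\text{for every }u\in\mathbb R.\tag{4.4}$$

Let $\nu$ have mass $7/8$ at $(0,-b)$ and mass $1/16$ at each of $(\pm2,-2b)$. The forms $p\mapsto\int F_ip^2d\nu$ are positive definite on $\operatorname{span}(1,u)$ and do not depend on $b$. Indeed, $F_1$ and $F_2$ vanish at $0$ and are positive at $\pm2$, while $F_3$ and $F_4$ give the matrices $\left(\begin{smallmatrix}1&\mp1/2\\\mp1/2&1/2\end{smallmatrix}\right)$.

Fix $b\in(0,1]$ so small that the forms $\int(v+F_i)p^2d\nu$ are also positive definite on $\operatorname{span}(1,u)$. By the Schur complement criterion, we can then fix $\lambda>0$ such that the forms
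$$\int(v+F_i)p^2\,d\nu+\lambda p_2^2,\qquad p=p_0+p_1u+p_2v,\tag{4.5}$$
are positive definite on all affine polynomials.

Let $\nu_\kappa$ be $\nu$ plus an atom of mass $\lambda\kappa^3$ at $(0,1/\kappa)$. As $\kappa\to0$, the forms $\int(v+F_i)p^2d\nu_\kappa$ converge to (4.5), the total mass tends to $1$, and $\int v\,d\nu_\kappa\to-9b/8$. So there is $c\in(0,b/4]$ such that for $0<\kappa\le c$ these forms are positive definite and the normalized mean of $v$ is at most $-b/2$.

Next we estimate the defect. For affine $p$, let $q$ and $q'$ be the affine interpolants of $up$ and $vp$ at the three atoms of $\nu$, which are not collinear. The coefficients of $p,q,q'$ are $O(\|p\|_{L^2(\nu)})$. The residuals vanish at these three atoms. At $(0,1/\kappa)$ they are $O(\kappa^{-1}\|p\|_{L^2(\nu)})$ and $O(\kappa^{-2}\|p\|_{L^2(\nu)})$, respectively. Hence, for a constant $C$ independent of $\kappa$,
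$$\int(up-q)^2d\nu_\kappa\le C\kappa\int p^2d\nu_\kappa,\qquad\int(vp-q')^2d\nu_\kappa\le\frac C\kappa\int p^2d\nu_\kappa.\tag{4.6}$$

Now take $\kappa=\varepsilon/h^2\in[h,c]$ and set $y_1=hu$, $y_2=\kappa hv$. Let $\varphi$ be integration against the normalized measure $\nu_\kappa$. In the coordinates $y$ all four atoms lie in $[-1,1]^2$, so $K$ is contractive. The matrix $H$ is invertible, and (4.6) gives $\eta\le C\kappa h^2=C\varepsilon$. The polynomials
$$s_i=h^2(v+F_i(u))=\frac h\kappa\,y_2+h^2F_i(y_1/h)$$
have coefficients in $[-1,1]$ and positive definite localizing matrices.

If $s_i(\alpha)\ge-ch^2$ for all $i$, then (4.4) gives $\alpha_2\ge-c\kappa h$. On the other hand, $\varphi(y_2)\le-b\kappa h/2\le-2c\kappa h$. Since $\kappa h=\varepsilon/h$, the claim follows. ∎

Taking $\varepsilon=h^3$ shows that the exponent $2/3$ cannot be increased in both inequalities of (4.3). This extends to $g>2$ by setting the extra variables to zero. It even holds for one fixed problem: put $\kappa=h$ and regard $h$ as the value of a third variable, which leaves $\eta$ unchanged. The problem is then to minimize $y_2$ over $[-1,1]^3$ subject to
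$$y_2+y_1(y_1\pm y_3)\ge0,\qquad y_2+y_3(y_3\pm y_1)\ge0 .$$

**Remark 4.6.** Optimality refers to bounds in terms of $\eta$ whose constants do not depend on $H$. If a flat Hankel extension $K'$ of $H$ is actually known, then its operators $T_s$ differ from those of $K$ by at most $N_0(s)\|K-K'\|/\sigma_{\min}(H)$, so its atoms violate $s$ by at most this amount. Theorem 4.2 uses only $K$.

## 5. Tracial setting

We return to nc polynomials. The matrix $K$ is **tracial** if $\varphi(uv)=\varphi(vu)$ whenever $|uv|\le2(d+\delta)$. For a symmetric matrix $B$, let $B_-=(|B|-B)/2$ be its negative part.

### 5.1. Extraction with a logarithmic loss

We find a density matrix that almost commutes with $X$ by an entropy argument modeled on random walks on groups [KV83]. We then cut it into spectral projections, following Connes [Con76]; see also [Vid22]. For the related problem of rounding almost commuting quantum strategies, operator-norm bounds with polynomial dimension factors are given in [XRK25].

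**Theorem 5.1.** *Let $K$ be contractive and tracial. Put $n=\operatorname{rk}H$ and $\Theta=(\eta\log^2(en))^{1/5}$. There are tuples $A^{(l)}$ of symmetric $l\times l$ contractions and weights $\lambda_l\ge0$, $1\le l\le n$, with $\sum_l\lambda_l=1$, such that*
$$\Big|\varphi(f)-\sum_l\lambda_l\operatorname{tr}f(A^{(l)})\Big|\le4\big(N_1(f)+g^{3/2}N_2(f)\big)\Theta,\qquad\sum_l\lambda_l\operatorname{tr}\big(s(A^{(l)})_-\big)\le4g^{3/2}N_2(s)\,\Theta$$
*for all $f\in\mathcal P_{2(d+\delta)}$ and all symmetric $s\in\mathcal P_{2\delta}$ with $K_s^\Uparrow\succeq0$.*

*Proof.* The argument uses only that $\eta\in(0,1]$ is an upper bound for the defect. The case $\eta=0$ therefore follows by compactness. Put $\Lambda=\log(en)$ and $\psi=[1]$.

*Step 1: right multiplication.* By traciality, $J[p]=[p^\intercal]$ is an orthogonal involution of $\mathcal K$ that preserves $\mathcal H$. Thus $X_j'=JX_jJ$ is a symmetric contraction, $X'_j[p]=P[px_j]$, and $\|(I-P)[px_j]\|^2\le\eta\|[p]\|^2$. For unit vectors $[p],[q]\in\mathcal H$, both $\langle X_iX_j'[p],[q]\rangle$ and $\langle X_j'X_i[p],[q]\rangle$ are within $\eta$ of $\varphi(q^\intercal x_ipx_j)$. Hence
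$$\|[X_i,X_j']\|\le2\eta,\qquad X_j\psi=X_j'\psi .$$

Complexify $\mathcal H$, and let $\mathcal U$ be the list of the $2g+1$ unitaries $I,e^{\pm iX_j}$. For $v\in\mathcal U$, let $v'$ be the corresponding unitary formed from $X'$. Then $\|[u,v']\|\le2\eta$ for $u,v\in\mathcal U$. Also $\|v\psi-v'\psi\|\le\eta$, because for $0\le t\le1$ the derivative of $e^{\pm i(1-t)X_j}e^{\pm itX_j'}\psi$ has norm $\|[X_j,e^{\pm itX_j'}]\psi\|\le2t\eta$.

Let $U=v_k\cdots v_1$ and $U'=v_1'\cdots v_k'$. Replacing $v_1\psi$ by $v_1'\psi$ and moving $v_1'$ to the far left costs at most $(2k-1)\eta$. By induction, $\|U\psi-U'\psi\|\le k^2\eta$. Furthermore $\|[w(X),U']\|\le2k|w|\eta$ for every word $w$. Consequently
$$|\langle f(X)U\psi,U\psi\rangle-\langle f(X)\psi,\psi\rangle|\le4k^2\eta\,N_1(f).\tag{5.1}$$

*Step 2: entropy.* Define density matrices by
$$\varrho_0=\psi\psi^*,\qquad\varrho_{k+1}=\frac1{2g+1}\sum_{v\in\mathcal U}v\varrho_kv^* .$$
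They are real, since $\mathcal U$ is closed under complex conjugation. Their entropies $S(\varrho_k)=-\operatorname{Tr}\varrho_k\log\varrho_k$ lie in $[0,\Lambda]$. With $m=\lceil\Lambda^{1/5}\eta^{-2/5}\rceil$, choose $k<m$ such that $S(\varrho_{k+1})-S(\varrho_k)\le\Lambda/m$, and put $\varrho=\varrho_k$. Then $k^2\eta\le\Theta$ and $\Lambda/m\le\Theta^2$. Averaging (5.1) and using Theorem 3.1 gives
$$|\operatorname{Tr}\varrho f(X)-\varphi(f)|\le4\Theta N_1(f)+\eta N_2(f).\tag{5.2}$$

The relative entropy of density matrices satisfies $D(\sigma\|\sigma')\ge\|\sqrt\sigma-\sqrt{\sigma'}\|_{\rm HS}^2$. To see this, expand in eigenbases and use $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Therefore
$$\sum_{v\in\mathcal U}\|v\sqrt\varrho\,v^*-\sqrt{\varrho_{k+1}}\|^2_{\rm HS}\le\sum_{v\in\mathcal U}D(v\varrho v^*\|\varrho_{k+1})=(2g+1)\big(S(\varrho_{k+1})-S(\varrho)\big)\le3g\Theta^2 .$$
The terms $v=I$ and $v=e^{iX_j}$ give $\|[e^{iX_j},\sqrt\varrho]\|_{\rm HS}^2\le6g\Theta^2$. For $a,b\in[-1,1]$ we have $|e^{ia}-e^{ib}|^2\ge\frac23(a-b)^2$. In an eigenbasis of $X_j$ this yields
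$$\|[X_j,\sqrt\varrho]\|_{\rm HS}\le3\sqrt g\,\Theta .$$

*Step 3: spectral projections.* Take a real orthonormal eigenbasis of $\varrho$, with eigenvalues $\pi_1\ge\dots\ge\pi_n$, and set $\pi_{n+1}=0$. Let $Q_l$ project onto the first $l$ basis vectors. Put
$$c_l=\pi_l-\pi_{l+1},\qquad\lambda_l=lc_l,\qquad A_j^{(l)}=Q_lX_jQ_l .$$
Then $\varrho=\sum_lc_lQ_l$ and $\sum_l\lambda_l=1$. By the Cauchy–Schwarz inequality,
$$\sum_lc_l\|(I-Q_l)X_jQ_l\|_{\rm HS}^2=\frac12\sum_{a,b}|\pi_a-\pi_b|(X_j)_{ab}^2\le\frac12\|[X_j,\sqrt\varrho]\|_{\rm HS}\,\|X_j\sqrt\varrho+\sqrt\varrho X_j\|_{\rm HS}\le3\sqrt g\,\Theta .$$
Summing over $j$ and applying Lemma 2.3, we get for every polynomial $p$
$$\sum_lc_l\|Q_lp(X)Q_l-p(A^{(l)})\|_1\le3g^{3/2}N_2(p)\,\Theta.\tag{5.3}$$

The first assertion follows from (5.2), (5.3) and $\eta\le\Theta$. For the second, Theorem 3.1 gives $Q_ls(X)Q_l\succeq-N_2(s)\eta\,Q_l$. The function $B\mapsto\operatorname{Tr}B_-$ is $1$-Lipschitz in trace norm, so (5.3) applies again. ∎

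### 5.2. No bound is uniform in the order

We combine the failure of Connes' conjecture with Voiculescu's homotopy construction of almost invariant subspaces [Voi91]. Ozawa [Oza13] used quasidiagonality in this way for almost commuting quantum strategies; see [CV15] for a quantitative version. The additional difficulty here is that the almost invariant subspace has to be the space of *all* polynomials of degree at most $d$. The next lemma lets us arrange this.

Suppose some variables are colored red, some blue, and the rest are uncolored. For odd $d$, call a word *alternating* if it has length $d$ and its letters are colored red, blue, red, …, red. The span $\mathcal A$ of the alternating words is closed under the involution.

**Lemma 5.2.** *For every subspace $\mathcal W=\mathcal W^\intercal\subseteq\mathcal A$ there is a tuple $B$ of symmetric matrices, of arbitrarily small norm, with $\{p\in\mathcal P_d:p(B)=0\}=\mathcal W$.*

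*Proof.* Since $\mathcal W$ is homogeneous, rescaling $B$ is harmless. By taking finite direct sums, it suffices to find, for each $p\in\mathcal P_d\setminus\mathcal W$, a tuple that annihilates $\mathcal W$ but not $p$. We describe tuples by weighted graphs whose edges are labeled by variables. The matrix of a variable is the weighted adjacency matrix of its edges.

Suppose $p\notin\mathcal A$, and let $w$ be a longest non-alternating word occurring in $p$. Take a path with $|w|$ edges of weight one, labeled by the letters of $w$. A walk spelling an alternating word cannot backtrack, so it would have to spell $w$ or $w^\intercal$, which is impossible. Thus $\mathcal A$ is annihilated. The entry of $p(B)$ from the first to the last vertex is $p_w\ne0$.

Suppose $p\in\mathcal A\setminus\mathcal W$. Choose a linear functional $\ell$ on $\mathcal A$ with $\ell(\mathcal W)=0$ and $\ell(p)\ne0$. As vertices take the prefixes of alternating words of length less than $d$, together with a vertex $*$. Join $u$ to $uz$ by an edge with label $z$ and weight one. For $|u|=d-1$ and red $z$, join $u$ to $*$ by an edge with label $z$ and weight $\ell(uz)$. The $d$ layers of edges alternate in color, so a walk spelling an alternating word runs straight from the empty word to $*$, or the other way. Hence, for $q\in\mathcal A$, the only possibly nonzero entries of $q(B)$ are $\ell(q)$ and $\ell(q^\intercal)$. ∎

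**Theorem 5.3.** *There exist $g$ and a symmetric nc polynomial $f$ in $g$ variables with the following two properties.*

1. *We have $\operatorname{tr}f(A)\ge0$ for all tuples $A$ of symmetric contraction matrices.*
2. *For every odd $d\ge\max\{17,\deg f\}$ and every $\delta\ge1$, there is a contractive tracial Hankel matrix of order $d+\delta$ with $\eta\le242/d$ and $\varphi(f)\le-1$.*

*Proof.* Connes' embedding conjecture is false [JNVWY20]. By [KS08, Theorems 1.6 and 3.12, Lemma 3.13], with the correction [BDKS14], this has the following consequence. There are a real symmetric $f(x_1,\dots,x_m)$ satisfying (1), a von Neumann algebra $M$ with a faithful tracial state $\tau$, and self-adjoint contractions $a_j\in M$ with $\tau(f(a))<0$. Scale $f$ so that $\tau(f(a))<-1$.

After adding a direct summand of small trace generated by free semicircular contractions, we may assume that no nonzero polynomial vanishes at $a$. After tensoring with $M_2(\mathbb C)$, we may assume that $M$ contains self-adjoint unitaries with $\sigma_1\sigma_2\sigma_3=i$. We regard $M$ as a real inner product space under $\operatorname{Re}\tau(c^*b)$.

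*Step 1: an almost invariant subspace.* Let $\mathcal F_l=\{p(a):\deg p\le l\}$, with $p$ real, and let $\mathcal E_l=\mathcal F_l\ominus\mathcal F_{l-1}$, where $\mathcal F_{-1}=0$. These spaces are $*$-invariant. Left multiplication by $a_j$ is symmetric and raises the degree by at most one, so $a_j\mathcal E_l\subseteq\mathcal E_{l-1}+\mathcal E_l+\mathcal E_{l+1}$.

Let $k=\lfloor\sqrt d\rfloor$ and $D=\operatorname{diag}(1-r/k)_{r=0}^k$, acting on $\mathbb R^{k+1}$. Define unit vectors by $v_l=e_0$ for $l\le d$, by $v_l=e_k$ for $l\ge d+k^2$, and in between by
$$v_{d+rk+t}=\cos\frac{\pi t}{2k}\,e_r+\sin\frac{\pi t}{2k}\,e_{r+1},\qquad0\le r<k,\quad0\le t\le k .$$
Then $\|v_{l+1}-v_l\|\le2/k$. There are $t_l\in[0,1]$ with $\|Dv_l-t_lv_l\|\le1/k$ and $t_{2d}=0$. In $M\otimes\mathbb R^{k+1}$ put
$$\mathcal V_0=\mathcal F_d\otimes e_0,\qquad\mathcal V_1=\bigoplus_{d<l\le2d}\mathcal E_l\otimes v_l,\qquad\mathcal V=\mathcal V_0\oplus\mathcal V_1 .$$

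For $\xi=\sum_{l\le2d}\xi_l\otimes v_l\in\mathcal V$ we have
$$(a_j\otimes D)\xi=\sum_{\epsilon=-1}^1\sum_l(a_j\xi_l)_{l+\epsilon}\otimes Dv_l,$$
where the outer subscript denotes the component in $\mathcal E_{l+\epsilon}$. Replacing $Dv_l$ by $t_lv_{l+\epsilon}$ produces an element of $\mathcal V$, because $t_{2d}=0$. For fixed $\epsilon$ the error terms are mutually orthogonal, and their sum has norm at most $3\|\xi\|/k$. Hence
$$\operatorname{dist}\big((a_j\otimes D)\xi,\mathcal V\big)\le9\|\xi\|/k.\tag{5.4}$$

*Step 2: a trace.* For a strictly positive probability vector $\mu=(\mu_0,\dots,\mu_k)$, equip the algebra $M^{k+1}$ with the trace $\tau_\mu((b_r)_r)=\sum_r\mu_r\tau(b_r)$. We also view $D$ as a central element of $M^{k+1}$. The map
$$\iota\big((b_r)_r\big)=\sum_r\sqrt{\mu_r}\,b_r\otimes e_r$$
is an isometry, and it turns left multiplication by $a_jD$ into $a_j\otimes D$.

As $\mu\to(1,0,\dots,0)$, the map $p\mapsto\iota(p(aD))$ on polynomials of degree at most $d$ converges to the injective map $p\mapsto p(a)\otimes e_0$. So its image $\mathcal V_0^\mu$ converges to $\mathcal V_0$. Fix $\mu$ such that $\tau_\mu(f(aD))<-1$, the sum $\mathcal V_0^\mu+\mathcal V_1$ is direct, and the projection onto this sum is within $1/(2k)$ of the projection onto $\mathcal V$.

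*Step 3: additional variables.* Consider the list of self-adjoint contractions in $M^{k+1}$ consisting of $1,D,\sigma_1,\sigma_2,\sigma_3$ and the real and imaginary parts of all $w(a)$ with $|w|\le4$. For each entry introduce one red and one blue variable, and let $\chi$ be the evaluation sending both to that entry. The variables $x_1,\dots,x_m$ remain uncolored. The total number $g$ of variables does not depend on $d$.

A word in $a$ of length at most $2d$ is a complex linear combination of products of $(d+1)/2$ entries of the list. The powers $D^0,\dots,D^k$ span $\mathbb R^{k+1}$, and $i$ is a product of three entries. Since $(d+1)/2+k+3\le d$, padding with $1$ shows that
$$\chi(\mathcal A)\supseteq(\mathcal F_{2d})^{k+1}\supseteq\iota^{-1}(\mathcal V_1).$$
Thus $\mathcal W=\{p\in\mathcal A:\iota\chi(p)\in\mathcal V_1\}$ satisfies $\iota\chi(\mathcal W)=\mathcal V_1$. Also $\mathcal W^\intercal=\mathcal W$, because $\iota^{-1}(\mathcal V_1)$ is $*$-invariant. Choose $B$ for $\mathcal W$ by Lemma 5.2, with all norms at most $1/k$.

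*Step 4: the functional.* For $0<\omega<1/k$, evaluate the variables in the direct sum of $M^{k+1}$ and a matrix algebra by
$$x_j\mapsto(a_jD,\ B_{x_j}),\qquad z\mapsto(\omega\chi(z),\ B_z)\quad\text{for colored }z .$$
Let $\varphi$ be the real part of the trace $(1-\omega)\tau_\mu\oplus\omega\operatorname{tr}$ of this evaluation. Its Hankel matrices of all orders are psd, tracial and contractive, and $\varphi(f)\le-1$ for small $\omega$. We use the isometry $(b,c)\mapsto(\sqrt{1-\omega}\,\iota(b),\sqrt\omega\,c)$ to place $\mathcal H$ in an inner product space that does not depend on $\omega$.

Write $\mathcal P_d=\mathcal P_d^0\oplus\mathcal W\oplus\mathcal J$. Here $\mathcal P_d^0$ is spanned by the words in uncolored variables, and $\mathcal W\oplus\mathcal J$ is spanned by the remaining words. As $\omega\to0$, the images of the three summands behave as follows.

- The image of $\mathcal P_d^0$ converges to $\mathcal V_0^\mu\oplus0$.
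- The image of $\mathcal W$ equals $\mathcal V_1\oplus0$, since $\mathcal W$ is homogeneous and vanishes at $B$.
- The image of $p\in\mathcal J$, divided by $\sqrt\omega$, is $(O(\sqrt\omega),p(B))$. Evaluation at $B$ is injective on $\mathcal J$, so the image of $\mathcal J$ converges to $0\oplus\mathcal J(B)$.

The three limit spaces are linearly independent. So for small $\omega$, the projection $P$ onto $\mathcal H$ is within $1/k$ of the projection onto $\mathcal V\oplus\mathcal J(B)$. The variable $x_j$ acts as the contraction $(a_j\otimes D)\oplus B_{x_j}$. By (5.4),
$$\|R_{x_j}\|\le\max\{9/k,1/k\}+2/k=11/k .$$
The colored variables act with norm at most $1/k$. Therefore $\eta\le121/k^2\le242/d$. ∎

Since $n\le(g+1)^d$, these examples satisfy $\eta\log n=O(1)$. Consequently the factor $\log^2(en)$ in Theorem 5.1 cannot be replaced by any function that is $o(\log n)$, whatever positive exponent is used in place of $1/5$.

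## 6. Conclusions

For relaxations containing the constraints $1-x_j^2\succeq0$, one computable quantity $\eta$ controls extraction from non-flat data, but it does so differently in the three settings. In eigenvalue optimization the error is linear in $\eta$. In commutative optimization with $g\ge2$, the best exponent for feasibility and objective value together is $2/3$. Both bounds are uniform in the relaxation order.

In tracial optimization no such uniform bound exists in general: $\eta=o(d^{-2})$ suffices for approximation by matrix traces, while $\eta=O(d^{-1})$ does not. We have not determined the exact threshold between these two rates, and we do not claim that the exponent $1/5$ is optimal.

## References

[BDKS14] S. Burgdorf, K. Dykema, I. Klep, M. Schweighofer: *Addendum to "Connes' embedding conjecture and sums of hermitian squares"*, Adv. Math. 252 (2014) 805–811.

[BGH+26] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera: *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638.

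[BK12] S. Burgdorf, I. Klep: *The truncated tracial moment problem*, J. Operator Theory 68 (2012) 141–163.

[BK26] M. Bansil, I. Kachkovskiy: *On almost commuting matrices with respect to the normalized Hilbert–Schmidt norm*, arXiv:2608.31000.

[BKP16] S. Burgdorf, I. Klep, J. Povh: *Optimization of polynomials in non-commuting variables*, Springer, 2016.

[BKS17] B. Barak, P. Kothari, D. Steurer: *Quantum entanglement, sum of squares, and the log rank conjecture*, STOC 2017.

[BM23] L. Baldi, B. Mourrain: *On the effective Putinar's Positivstellensatz and moment approximation*, Math. Program. 200 (2023) 71–103.

[CF96] R. Curto, L. Fialkow: *Solution of the truncated complex moment problem for flat data*, Mem. Amer. Math. Soc. 119 (1996).

[CF17] C. Chubb, S. Flammia: *Approximate symmetries of Hamiltonians*, arXiv:1608.02600.

[Con76] A. Connes: *Classification of injective factors*, Ann. of Math. 104 (1976) 73–115.

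[CV15] M. Coudron, T. Vidick: *Interactive proofs with approximately commuting provers*, arXiv:1510.00102.

[Has09] M. Hastings: *Making almost commuting matrices commute*, Comm. Math. Phys. 291 (2009) 321–345.

[HL05] D. Henrion, J.-B. Lasserre: *Detecting global optimality and extracting solutions in GloptiPoly*, in: Positive polynomials in control, Springer, 2005, 293–310.

[JNVWY20] Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen: *MIP\* = RE*, arXiv:2001.04383.

[KPV18] I. Klep, J. Povh, J. Volčič: *Minimizer extraction in polynomial optimization is robust*, SIAM J. Optim. 28 (2018) 3177–3207.

[Kre47] M. G. Krein: *The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I*, Mat. Sbornik 20 (1947) 431–495.

[KS08] I. Klep, M. Schweighofer: *Connes' embedding conjecture and sums of hermitian squares*, Adv. Math. 217 (2008) 1816–1837.

[KS16] I. Kachkovskiy, Y. Safarov: *Distance to normal elements in C\*-algebras of real rank zero*, J. Amer. Math. Soc. 29 (2016) 61–80.

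[KV83] V. Kaimanovich, A. Vershik: *Random walks on discrete groups: boundary and entropy*, Ann. Probab. 11 (1983) 457–490.

[Las01] J.-B. Lasserre: *Global optimization with polynomials and the problem of moments*, SIAM J. Optim. 11 (2001) 796–817.

[LQ21] M. López Quijorna: *Detecting optimality and extracting solutions in polynomial optimization with the truncated GNS construction*, arXiv:1704.02034.

[LS96] A. Laptev, Y. Safarov: *Szegő type limit theorems*, J. Funct. Anal. 138 (1996) 544–559.

[Oza13] N. Ozawa: *Tsirelson's problem and asymptotically commuting unitary matrices*, J. Math. Phys. 54 (2013) 032202.

[PNA10] S. Pironio, M. Navascués, A. Acín: *Convergent relaxations of polynomial optimization problems with noncommuting variables*, SIAM J. Optim. 20 (2010) 2157–2180.

[Sch25] C. Schlosser: *Convergence rate for linear minimizer-estimators in the moment-sum-of-squares hierarchy*, arXiv:2502.18370.

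[Vid22] T. Vidick: *Almost synchronous quantum correlations*, arXiv:2103.02468.

[Voi91] D. Voiculescu: *A note on quasi-diagonal C\*-algebras and homotopy*, Duke Math. J. 62 (1991) 267–271.

[XRK25] X. Xu, M.-O. Renou, I. Klep: *Quantitative Tsirelson's theorems via approximate Schur's lemma and probabilistic Stampfli's theorems*, arXiv:2505.22309.
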